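# A Short Proof for Facilitating Matches with Strong Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** An allocation platform computes a maximum matching between agents and resources. A facilitator with a limited budget asks agents to accept additional resources, so that the matching grows. Trabelsi, Adiga, Aumann, Kraus and Ravi (ECAI 2025) gave a polynomial algorithm for choosing optimal requests under the *strong no harm* and *strong benefit* guarantees. We give a short, self-contained proof of this main theorem of theirs, which concerns one-to-one allocations with a bound on the number or the total cost of the requests. The central step is a single extremal choice of a matching, and it uses no alternating paths. The proof also shows that the output is optimal among all affordable sets of requests that satisfy strong benefit alone.

## 1 Introduction

Platforms that assign classrooms to courses, or housing to applicants, work with the restrictions that their users report. An outside party may be unable to change how such a platform operates, and yet be able to persuade users to relax a restriction. Trabelsi et al. [5] call this party a *facilitator*.

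In their model the platform may return any maximum matching of the reported compatibility graph. The facilitator proposes new edges within a budget. Whichever of these edges are accepted, two promises must be kept:

(i) An agent who was certain to be matched remains so.

(ii) An agent who accepts a proposed edge is certain to be matched.

The main theorem of [5] (Theorem 1 there) states that a binary search over weighted matching problems finds an optimal proposal of this kind. Its proof, the only earlier one we know of, uses six lemmas and three auxiliary claims. The hardest step is an induction on minimal relaxations that tracks alternating paths through several graphs. A further step transfers the promises from a graph with dummy agents back to the original graph.

**Summary of Contributions.**

*(a) A simpler proof.* We work with matchings that contain a maximum matching of the original graph, which we call *anchored*. One exchange argument (Lemma 2) shows that anchored matchings suffice. It replaces the induction and its three supporting claims. We verify the promises without dummy agents, so the transfer step disappears. The correctness proof invokes no external result.

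*(b) A slightly stronger conclusion.* For the same one-to-one setting, algorithm and cost functions, the output is optimal even among affordable proposals that are only required to keep promise (ii).

## 2 Related Work

**Advice on allocation platforms.** The model, the algorithm and its weights are due to Trabelsi et al. [5]. So is the insight that an optimal solution can retain a maximum matching of the original graph (their Lemma 2). Our Lemma 1 is the counting argument from their Lemma 1(1)–(2), carried out without dummy agents. An earlier paper [6] observes that a single agent whose relaxation enlarges the maximum matching is certain to be matched. Our contribution is the proof of Lemma 2 and the shorter derivation of the theorem around it.

**Matchings with priorities.** The largest anchored matchings are the rank-maximal matchings of Irving et al. [2], with original edges ranked first and relaxable edges second. Encoding such priorities by widely separated weights is standard [2, 4]. So is reducing a cardinality constraint to an ordinary assignment problem [7]. Lemma 3 checks these two devices for the algorithm at hand. Choosing a matching of greatest overlap with a fixed one, as we do in Lemma 2, is a familiar technique in exchange arguments.

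## 3 Definitions and Problem Formulation

### 3.1 Preliminaries

**The setting.** Let $X$ and $Y$ be finite sets of agents and resources. We are given disjoint sets $E,E_R\subseteq X\times Y$ of *compatible* and *relaxable* edges, and we write $G=(X,Y,E\cup E_R)$. For an edge set $H$:

- $\mu(H)$ is the largest size of a matching in $H$;
- $X(H)$ is the set of agents incident to $H$;
- $\Gamma(H)$ is the set of agents covered by every maximum matching of $H$.

Throughout, $n=|X|$ and $m=\mu(E)$.

**Relaxations and costs.** A *relaxation* is a set $F\subseteq E_R$. Its cost is $g(F)=\sum_{e\in F}u(e)$, where $u:E_R\to\mathbb R_{\ge0}$ is given. This covers both aggregation functions of [5]. For *size*, take $u\equiv1$. For *total cost*, take $u(e)$ to be the discomfort of $e$. The *cost of a matching* $M$ of $G$ is $g(M\setminus E)$.

**Anchored matchings.** A matching $M$ of $G$ is *anchored* if $|M\cap E|=m$. No matching has more than $m$ edges in $E$, so every matching $M$ of $G$ satisfies

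$$|M|\le m+|M\setminus E|,\quad\text{with equality exactly when $M$ is anchored.}\tag{1}$$

### 3.2 Participation Guarantees

Promises (i) and (ii) are the following conditions on a relaxation $F$.

- **Strong no harm (SNH):** $\Gamma(E)\subseteq\Gamma(E\cup F')$ for every $F'\subseteq F$.
- **Strong benefit (SB):** $X(F')\subseteq\Gamma(E\cup F')$ for every $F'\subseteq F$.

A relaxation satisfying both is *SNH-SB*.

### 3.3 Problem Statement

**Definition 1.** Given $X,Y,E,E_R,u$ and a bound $\beta\ge0$, the *SNH-SB optimization problem* is to maximize $\mu(E\cup F)$ over SNH-SB relaxations $F$ with $g(F)\le\beta$.

### 3.4 An example

Take four agents and four resources, with

$$E=\{x_1y_1,\ x_1y_2,\ x_3y_1,\ x_4y_1\},\qquad E_R=\{x_2y_2,\ x_3y_3,\ x_4y_4\}.$$

Here $m=2$ and $\Gamma(E)=\{x_1\}$. Relaxing all of $E_R$ gives a perfect matching, which is not anchored. This proposal violates SNH: if only $x_2$ complies, the platform may return $\{x_2y_2,x_3y_1\}$ and leave out $x_1$. In contrast, the anchored matching $\{x_1y_2,x_3y_1,x_4y_4\}$ gives the SNH-SB relaxation $\{x_4y_4\}$.

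## 4 Algorithmic Solution

We restate the algorithm of [5]. Let $U=\max_{e\in E_R}u(e)$, or $U=1$ if no edge has positive cost. The edge weights are

$$w(e)=\begin{cases}(n+1)^2 & e\in E,\\[2pt] n+1-u(e)/U & e\in E_R.\end{cases}$$

> **Algorithm 1** (Trabelsi et al. [5]).
>
> Start with $k_{low}=0$ and $k_{high}=|Y|$. While $k_{low}\le k_{high}$, repeat:
>
> 1. Set $k=\lfloor(k_{low}+k_{high})/2\rfloor$.
> 2. Form $G_k$ from $G$ by adding $k$ dummy agents, each adjacent to all of $Y$. Give each dummy edge the weight $1+\sum_{e\in E\cup E_R}w(e)$.
> 3. Find a maximum-weight matching $M_k$ of $G_k$. Let $A_k$ be its set of non-dummy edges.
> 4. If $g(A_k\setminus E)\le\beta$, set $\hat E=A_k\setminus E$ and $k_{high}=k-1$. Otherwise set $k_{low}=k+1$.
>
> When the loop ends, return $\hat E$.

**Theorem 1.** *For any nonnegative costs $u$, any bound $\beta\ge0$, and any tie-breaking in step 3, Algorithm 1 solves the SNH-SB optimization problem. Moreover, its output $\hat E$ satisfies $\mu(E\cup\hat E)\ge\mu(E\cup F)$ for every SB relaxation $F$ with $g(F)\le\beta$.*

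Each $G_k$ has at most $|X|+2|Y|$ vertices. With a cubic implementation of the Hungarian method [1, 3], the algorithm therefore takes $O(\max(|X|,|Y|)^3\log(|Y|+2))$ arithmetic operations, as in [5].

The proof has three parts. Anchored matchings provide both guarantees (Lemma 1). Every SB relaxation attains its matching size with an anchored matching (Lemma 2). The algorithm searches through the cheapest anchored matchings of each size (Lemma 3).

### 4.1 The guarantees and anchored matchings

**Lemma 1.** *If $M$ is anchored, then $M\setminus E$ is SNH-SB.*

**Proof of Lemma 1.** Let $F'\subseteq M\setminus E$, and let $N$ be any maximum matching of $E\cup F'$. Since $(M\cap E)\cup F'$ is a matching, $|N|\ge m+|F'|$. On the other hand, $|N\cap E|\le m$ and $|N\cap F'|\le|F'|$, so both of these are equalities. Thus $N$ contains a maximum matching of $E$ and all of $F'$. Hence it covers $\Gamma(E)$ and $X(F')$. ∎

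**Lemma 2.** *If $F$ is SB, then some maximum matching of $E\cup F$ is anchored.*

**Proof of Lemma 2.** Fix a maximum matching $N$ of $E\cup F$. The set $E\cup F$ contains anchored matchings, for instance the maximum matchings of $E$. Among its anchored matchings of largest size, choose $M$ with $|M\cap N|$ as large as possible.

Suppose that $|M|<|N|$. Then $N$ has an edge $e=(x,y)$ whose agent $x$ is not covered by $M$.

*Case 1: $e\in E$.* Add $e$ to $M$, and remove the edge of $M$ at $y$ if there is one. We have added an edge of $E$ and removed at most one edge, so the new matching is anchored and no smaller than $M$. A removed edge cannot lie in $N$, whose only edge at $y$ is $e$. The overlap with $N$ has therefore grown, contradicting the choice of $M$.

*Case 2: $e\in F$.* Let $F'=(M\setminus E)\cup\{e\}\subseteq F$. By SB, every maximum matching of $E\cup F'$ covers $x$. The matching $M\subseteq E\cup F'$ does not cover $x$, so $E\cup F'$ contains a larger matching $M'$. Then

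$$|M'|\ \ge\ |M|+1\ =\ m+|F'|\ \ge\ m+|M'\setminus E|.$$

By (1), $M'$ is anchored. This again contradicts the choice of $M$.

Hence $|M|=|N|$. ∎

### 4.2 Correctness of the algorithm

Let $r$ be the largest size of an anchored matching of $G$. Deleting an edge of $E_R$ from an anchored matching keeps it anchored and does not raise its cost. So anchored matchings exist in every size $j$ with $m\le j\le r$, and their least costs $c_j$ satisfy

$$0=c_m\le c_{m+1}\le\dots\le c_r.\tag{2}$$

**Lemma 3.** *Let $0\le k\le|Y|$ and $s=|Y|-k$. If $s<m$, then $A_k$ has cost $0$. If $s\ge m$, then $A_k$ is anchored, has size $\min(s,r)$, and has cost $c_{\min(s,r)}$.*

**Proof of Lemma 3.** All weights are nonnegative, and one dummy edge outweighs all edges of $G$ together. Since $k\le|Y|$, it follows that $M_k$ covers all $k$ dummies. A matching of $G$ can be extended to cover the dummies exactly when it has at most $s$ edges. Thus $A_k$ is a heaviest matching of $G$ among those with at most $s$ edges.

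A matching with $a$ edges in $E$, $b$ edges in $E_R$, and cost $c$ has weight

$$(n+1)^2a+(n+1)b-c/U,\qquad\text{where } 0\le c/U\le b\le n.$$

Between any two matchings, the last term differs by at most $n<n+1$. The last two terms together differ by at most $(n+1)n+n<(n+1)^2$. So $A_k$ first maximizes $a$, then maximizes $b$, and then minimizes $c$.

If $s<m$, the largest possible $a$ is $s$, so $A_k\subseteq E$. If $s\ge m$, the largest possible $a$ is $m$, so $A_k$ is anchored. The other two priorities then give the stated size and cost. ∎

**Proof of Theorem 1.** By Lemma 3 and (2), the cost tested in step 4 is independent of tie-breaking, is nonincreasing in $k$, and equals $0$ at $k=|Y|-m$. The binary search therefore returns $\hat E=A_{k^*}\setminus E$, where $k^*\le|Y|-m$ is the least value that passes the test. In particular, $g(\hat E)\le\beta$. By Lemma 3, $A_{k^*}$ is anchored, so $\hat E$ is SNH-SB by Lemma 1.

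Now let $F$ be any SB relaxation with $g(F)\le\beta$, and put $j=\mu(E\cup F)$. By Lemma 2, $E\cup F$ contains an anchored matching of size $j$. Hence $m\le j\le r$ and $c_j\le g(F)\le\beta$. By Lemma 3, the value $k=|Y|-j$ passes the test, so $|Y|-k^*\ge j$. Therefore

$$\mu(E\cup\hat E)\ \ge\ |A_{k^*}|\ =\ \min(|Y|-k^*,\,r)\ \ge\ j\ =\ \mu(E\cup F).\qquad∎$$

## 5 Conclusion

In the one-to-one setting with strong guarantees, the facilitator's problem reduces to finding a largest affordable anchored matching, and Algorithm 1 finds one. Strong benefit alone makes anchored matchings sufficient, so also requiring strong no harm does not reduce the optimum.

Lemma 2 depends on the benefit guarantee holding for subsets of the proposal. In Section 3.4, full compliance with $E_R$ matches every agent, yet no maximum matching is anchored. The weak-guarantee and many-to-one variants are the subject of separate theorems in [5], and we make no claim about them.

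## References

[1] J. Edmonds and R. M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM*, 19(2):248–264, 1972.

[2] R. W. Irving, T. Kavitha, K. Mehlhorn, D. Michail, and K. Paluch. Rank-maximal matchings. *ACM Transactions on Algorithms*, 2(4):602–610, 2006.

[3] H. W. Kuhn. The Hungarian method for the assignment problem. *Naval Research Logistics Quarterly*, 2:83–97, 1955.

[4] D. Michail. Rank-maximal through maximum weight matchings. Technical Report MPI-I-2005-1-001, Max-Planck-Institut für Informatik, 2005.

[5] Y. Trabelsi, A. Adiga, Y. Aumann, S. Kraus, and S. S. Ravi. Facilitating matches on allocation platforms. In *Proceedings of ECAI*, 2025. arXiv:2508.18325.

[6] Y. Trabelsi, A. Adiga, S. Kraus, and S. S. Ravi. Resource allocation to agents with restrictions: Maximizing likelihood with minimum compromise. In *Proceedings of EUMAS*, 2022. arXiv:2209.05170.

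[7] A. Volgenant. Solving the $k$-cardinality assignment problem by transformation. *European Journal of Operational Research*, 157(2):322–331, 2004.
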